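\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Capa}{Cap}

\begin{document}

\title{The Minimum Noise for Linear Queries at Large Privacy Budgets,\\ up to Polylogarithmic Factors in Budget and Error}
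\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The 2020 U.S.\ Census was protected by discrete Gaussian noise, with a zero-concentrated differential privacy (zCDP) budget well above one. Exact accounting finds the least noise that this particular mechanism needs. It leaves open how little noise an arbitrary mechanism needs, and the known instance-optimal lower bounds deteriorate exponentially as the budget grows. In this paper, we characterize the minimum worst-case total squared error of $\rho$-zCDP mechanisms for every finite workload of linear queries, every population size $n$ and every $\rho\ge 1$, up to factors polylogarithmic in $n$ in both the budget and the error. These factors do not depend on $\rho$, on the number of queries or on the number of record types. The answer is a covering formula: each possible record is written as one of a limited number of centers, plus a point of an ellipsoid, plus a short remainder. Independent discrete Gaussian noise on integer-valued queries, followed by post-processing, attains the formula up to such factors. When $n$ is at least the number $d$ of queries, a factor polylogarithmic in $d$ in the budget alone suffices, and the lower bound extends to $(\varepsilon,\delta)$-differential privacy with $\varepsilon\ge1$ and small $\delta$. The lower bound rests on a new coupling, which makes many exactly independent records correlate with a single Gaussian vector.
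\end{abstract}

\section{Introduction}
\label{sec:intro}

The U.S.\ Census Bureau protected its 2020 tabulations by adding independent discrete Gaussian noise to integer-valued queries and post-processing the result \citep{abowd,cks}. For the Demographic and Housing Characteristics File, the budget under zero-concentrated differential privacy (zCDP) was $\rho=4.9622$, and an illustrative guarantee is $(\varepsilon,\delta)=(26.34,10^{-10})$. Su, Su and Wang \citep{ssw24,ssw26} computed the exact privacy curve of this release and found that the noise variances could have been 15\% to 25\% smaller. Their aim was to find the least noise that a given budget allows, and they close by asking about better integer-valued mechanisms. Accounting treats one mechanism at a time. The question behind it is how accurate the best of \emph{all} mechanisms is, and whether a mechanism of the Bureau's type can come close.

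For small budgets, this question has a well-developed geometric theory \citep{ht,bdkt,ntz}. When $\varepsilon$ and $\delta$ are below small constants and the dataset is large enough, the best Gaussian factorization mechanism is optimal in squared error, up to a factor depending only on $\delta$ \citep{enu}. Its error is determined by the smallest ellipsoid that contains all possible records. For small datasets, projection mechanisms are optimal up to factors polylogarithmic in the numbers of queries and record types \citep{ntz,nikolov}. Under zCDP, a chaining mechanism is optimal up to a factor polynomial in the inverse accuracy \citep{bbns}. Recent results compare Gaussian noise with other additive noise in high dimension \citep{wei}, or find the best Gaussian factorization for complete hierarchies \citep{hier}.

This theory does not describe large budgets. Gaussian noise on one count has variance $1/(2\rho)$, while discrete Gaussian noise has variance of order $\ex^{-\rho}$. For a sum of values in $\{0,\dots,R\}$ with $R^2\gg\rho$, either noise has variance of order $R^2/\rho$ when added to the sum, while the staircase mechanism achieves $R^2\ex^{-\Theta(\rho)}$ \citep{gv}. Thus no lower bound built on a single ellipsoid can be tight. Accordingly, the Hammersley--Chapman--Robbins argument used in \citep{nt} has $\ex^{2\rho}-1$ where the Gaussian upper bound has $2\rho$.

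Mathematically, the difficulty is that a large budget buys two different things. It buys a precise Gaussian measurement, and it buys almost exact counts of about $\ex^{\rho}$ classes of records. To show that it buys little else, one must show that a sum of many independent records is hard to describe whenever a single record is. This is false without some loss, because a sum forgets which record contributed which piece (Section~\ref{sec:gap}). Our task is to bound that loss for an arbitrary set of records.

\subsection{Contributions}

Let $V\subset\RR^d$ be the finite set of possible contributions of one record to the $d$ queries, and let $\BB$ be the Euclidean unit ball. Define
\begin{equation}\label{eq:Gamma}
\Gamma(m,\kappa)=\inf\Big\{\tr\Sigma+mr^2:\ V\subset T+\sqrt{\kappa}\,\Sigma^{1/2}\BB+r\BB,\ \ T\subset V,\ |T|\le \ex^{\kappa},\ \Sigma\succeq0,\ r\ge0\Big\}
\end{equation}
and
\begin{equation}\label{eq:E}
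\cE(n,\rho)=\ex^{-\rho}\operatorname{diam}(V)^2+\max_{p\in\{1,2,4,\dots\},\ p\le n}\ p^2\,\Gamma\big(n/p,\ p^2\rho\big).
\end{equation}
Error means worst-case expected total squared error, and neighboring datasets differ by replacing one record.

\paragraph{A formula for the minimum noise.}
For every $V$, every $n$ and every $\rho\ge1$, the minimum error of $\rho$-zCDP mechanisms equals $\cE(n,\rho)$, up to factors polylogarithmic in $n$ in the budget and in the error (Theorem~\ref{thm:main}). To our knowledge, no earlier characterization for general workloads has a loss that is independent of $\rho$. Since the budget is also rescaled, the guarantee is not comparable with the results above at constant $\rho$.

\paragraph{Near-optimality of discrete Gaussian noise.}
The upper bound uses only independent discrete Gaussian noise on integer-valued queries fixed in advance, followed by post-processing. When $n\ge d$, affine post-processing is enough, and the budget alone has to be raised, by a factor polylogarithmic in $d$ (Theorem~\ref{thm:large}). In that range the competing mechanism may also be $(\varepsilon,\delta)$-differentially private, with $\varepsilon\ge1$ and $\delta\le\min\{1/2,\varepsilon/\log|V|\}$.

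\paragraph{Independent records that share one Gaussian vector.}
For the lower bound, we draw records one at a time from a Gaussian vector, using an exchange that leaves the vector exactly Gaussian and the records exactly independent. Random signs cancel almost all of the nonlinear dependence of each draw on the vector. The signed sum then correlates with the initial vector more strongly than a private and accurate mechanism can permit, unless $V$ has a good covering.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:form} explains the covering formula and converts privacy into a bound on information. Section~\ref{sec:method} develops the lower bound in four steps, and Section~\ref{sec:results} states the main theorems. Section~\ref{sec:gap} shows that the formula must lose a nearly logarithmic factor. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

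\section{Preliminaries}
\label{sec:prelim}

\subsection{Differential Privacy}

\paragraph{Workloads.}
We identify a record with its contribution $v\in V\subset\RR^d$, where $2\le N=|V|<\infty$. A dataset is $x=(x_1,\dots,x_n)\in V^n$, and its true answer is $s(x)=\sum_i x_i$. The error of a mechanism $\cM$ with values in $\RR^d$ is
\[
\err(\cM)=\max_{x\in V^n}\EE\|\cM(x)-s(x)\|^2 .
\]
Weights on the queries can be absorbed into $V$. Mechanisms may be biased, and their noise may depend on the data. Two datasets are neighbors if they differ in one record.

\paragraph{$(\varepsilon,\delta)$-DP and $\rho$-zCDP.}
A mechanism is $(\varepsilon,\delta)$-DP if $\PP(\cM(x)\in S)\le\ex^\varepsilon\PP(\cM(x')\in S)+\delta$ for all neighbors $x,x'$ and all events $S$. It is $\rho$-zCDP if the R\'enyi divergence of order $\alpha$ between $\cM(x)$ and $\cM(x')$ is at most $\alpha\rho$ for all neighbors and all $\alpha>1$. We use the following facts from \citep{bs}. zCDP budgets add under composition and are preserved by post-processing. A $\rho$-zCDP mechanism has Kullback--Leibler divergence at most $\rho$ between neighbors. It is $p^2\rho$-zCDP for groups of $p$ records, and it is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

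\subsection{Discrete Gaussian Mechanisms}
The distribution $\cN_\ZZ(0,\sigma^2)$ gives each integer $k$ mass proportional to $\ex^{-k^2/2\sigma^2}$. A \emph{discrete Gaussian mechanism} fixes finitely many functions $q_j:V\to\ZZ$, adds independent $\cN_\ZZ(0,\sigma_j^2)$ noise to each $\sum_i q_j(x_i)$, and post-processes the result. By \citep[Theorem 14]{cks}, it is $\rho$-zCDP with
\[
\rho=\max_{v,v'\in V}\sum_j\frac{(q_j(v)-q_j(v'))^2}{2\sigma_j^2}.
\]
If $Z\sim\cN_\ZZ(0,\sigma^2)$, then $\EE\ex^{tZ}\le\ex^{t^2\sigma^2/2}$ for all real $t$ \citep[Lemma 16]{cks}, and hence $\EE Z^2\le\sigma^2$. For small $\sigma$ the variance is much lower:
\begin{equation}\label{eq:smallvar}
\EE Z^2\le2\sum_{k\ge1}k^2\ex^{-bk^2}\le3\ex^{-b}\qquad\text{if }\sigma^2=\frac1{2b}\text{ and }b\ge2 .
\end{equation}

\subsection{Notation}
We write $\Delta=\operatorname{diam}(V)^2$ and $L_m=\lceil\log_2m\rceil+6$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and $\mathrm{Id}$ is the identity matrix. For a random vector $U$, we put $\|U\|_{2}=(\EE\|U\|^2)^{1/2}$. The letter $C$ denotes a universal constant, which may change from one statement to the next.

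\section{Minimum Noise Formulation}
\label{sec:form}

\subsection{From workloads to coverings}
The three summands in \eqref{eq:Gamma} correspond to three treatments of a record. Its center in $T$ is counted, which by \eqref{eq:smallvar} can be done almost exactly with a budget of order $\kappa$. Its ellipsoidal part is measured with noise of covariance $\Sigma$, also with a budget of order $\kappa$. Its remainder is ignored, which costs $mr^2$ if $m$ remainders add up like independent centered vectors. The maximum over $p$ in \eqref{eq:E} accounts for datasets made of groups of $p$ identical records.

The function $\Gamma$ is nondecreasing in $m$ and nonincreasing in $\kappa$. We write $\Gamma(\infty,\kappa)$ for the infimum in \eqref{eq:Gamma} restricted to $r=0$, and we put
\[
\cE_\infty(\rho)=\ex^{-\rho}\Delta+\Gamma(\infty,\rho).
\]
Allowing only one center would give, up to a constant, the error of the best Gaussian factorization mechanism \citep{ntz,nt}. Rescaling $\Sigma$ shows that
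\begin{equation}\label{eq:scaling}
\Gamma(\infty,c\kappa)\le\Gamma(\infty,\kappa)/c\qquad\text{for }c\ge1 .
\end{equation}

\subsection{From privacy to information}
Our covering argument uses only the following weak form of privacy, which is the mutual-information notion of \citep{cy}.

\begin{definition}
A mechanism has \emph{information budget} $\kappa$ if $I(X_i;\cM(X))\le\kappa$ whenever one record $X_i$ is random, with any distribution, and all other records are fixed.
\end{definition}

\begin{proposition}\label{prop:info}
\begin{enumerate}
\item[(a)] Suppose that $\cM$ has information budget $\kappa$. If the records of $X$ are independent and at most $h$ of them are nonconstant, then $I(X;\cM(X))\le h\kappa$.
\item[(b)] A $\rho$-zCDP mechanism has information budget $\rho$ and error at least $\ex^{-\rho}\Delta/16$.
\item[(c)] Let $\varepsilon\ge1$ and $\delta\le\min\{1/2,\varepsilon/\log N\}$. An $(\varepsilon,\delta)$-DP mechanism has information budget $4\varepsilon$ and error at least $\ex^{-\varepsilon}\Delta/16$.
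\end{enumerate}
\end{proposition}

Bounds of this kind are standard \citep{mcg,bs}, and Appendix~\ref{app:form} has a proof. Independence is essential in part (a). With dependent records, a zCDP mechanism can reveal on the order of $h^2\rho$ nats.

\section{Method}
\label{sec:method}

We show that an accurate mechanism on $V^m$ with information budget $\kappa$ forces a good covering of $V$. The argument has four steps and ends in Theorem~\ref{thm:cover}. Throughout this section $m\ge1$ is an integer and $L=L_m$. The proofs are in Appendix~\ref{app:method}.

\paragraph{Step 1: An exchange that preserves the Gaussian law.}
Fix a distribution $\nu$ on $V$. Let $\xi\sim\nu$ and $G\sim\cN(0,\mathrm{Id})$ be independent, and put
\[
Y=\xi+G,\qquad K=I(\xi;Y),\qquad M=\EE\Cov(\xi\mid Y).
\]
Draw $\xi'$ from the conditional law of $\xi$ given $Y$, using fresh randomness. Set $\zeta=\xi'-\xi$ and $G'=Y-\xi'=G-\zeta$. We call the passage from $(\xi,G)$ to $(\xi',G')$ the \emph{exchange}. The two pairs are conditionally independent and identically distributed given $Y$. They are therefore exchangeable, and in particular $\xi'$ and $G'$ are independent. Since $\Cov(G\mid Y)=\Cov(\xi\mid Y)$, we have $\EE[G'G^\top]=\mathrm{Id}-M$ and
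\begin{equation}\label{eq:exchange}
0\preceq M\preceq \mathrm{Id},\qquad \EE\zeta=0,\qquad \EE[\zeta\zeta^\top]=2M,\qquad \EE[\zeta G^\top]=M .
\end{equation}

\paragraph{Step 2: Cancellation of the nonlinear terms.}
Repeating the exchange with fresh $\xi$'s on the same Gaussian vector produces independent records $\xi'_1,\xi'_2,\dots$. The later ones need not correlate with the initial vector, because they may reuse what earlier exchanges added to it. This can happen when $\EE[\zeta\mid G]$ is far from linear. We remove the nonlinear part with the polynomial device behind Pisier's bound on the $K$-convexity constant \citep{pisier}.

\begin{lemma}\label{lem:signs}
There is a random pair $(\theta,\eta)\in[-\frac12,\frac12]\times\{-1,1\}$ such that $\EE[\eta\theta]=1/(2L)$ and $\EE[\eta\theta^k]=0$ for $2\le k\le L$.
\end{lemma}

At each step, we apply the exchange to a $\theta$-correlated copy of the current Gaussian vector and attach the sign $\eta$ to the result. This gives the coupling on which the paper rests.

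\begin{proposition}[Coupling]\label{prop:coupling}
Let $1\le\ell\le m$ be an integer. Let $P$ be a spectral projection of $M$ with $PM\preceq(2/\ell)P$, and put $t=\tr(PM)$. There exist $g_0\sim\cN(0,\mathrm{Id})$, a seed $\omega=(\theta_j,\eta_j)_{j\le\ell}$ independent of $g_0$, and records $(\xi_j,\xi'_j)_{j\le\ell}$ with the following properties.
\begin{enumerate}
\item[(a)] Given $\omega$, each of the two sequences $(\xi_j)$ and $(\xi_j')$ is i.i.d.\ with law $\nu$.
\item[(b)] $I\big(g_0;\ \omega,(\xi_j,\xi_j')_{j\le \ell}\big)\le\ell K$.
\item[(c)] The vector $W=P\sum_{j\le\ell}\eta_j(\xi'_j-\xi_j)$ satisfies $\EE\ip{W}{g_0}\ge\ell t/(8L)$ and $\|W\|_2\le2\sqrt{\ell t}$.
\end{enumerate}
\end{proposition}

\paragraph{Step 3: A bound on the posterior covariance.}
Four runs of a mechanism, each on independent records, estimate $W$. An accurate estimate correlates with $g_0$, whereas a private estimate carries little information about it. Comparing the two bounds $\tr M$. Let $\overline M$ be the matrix obtained from $M$ by raising every eigenvalue below $1/m$ to $1/m$.

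\begin{proposition}\label{prop:trace}
Suppose that a mechanism $\cM$ on $V^m$ has information budget $\kappa$, and that $e=\cM(x)-s(x)$ satisfies $\EE[e^\top\overline Me]\le\beta$ for every $x\in V^m$. Then
\[
\tr M\le2^{10}\Big(L^3\kappa+L^2\sqrt{\beta(\kappa+K)}\Big).
\]
\end{proposition}

\paragraph{Step 4: From posterior covariance to a covering.}
For $S\succ0$, let
\[
\Capa(S)=\max_\nu\ I\big(\xi;\ \xi+S^{1/2}G\big)
\]
be the capacity of the Gaussian channel with noise covariance $S$ and inputs in $V$. Small capacity gives a covering.

\begin{lemma}\label{lem:fano}
If $\kappa^*\ge32(\Capa(S)+1)$, then $V\subset T+\sqrt{\kappa^*}\,S^{1/2}\BB$ for some $T\subset V$ with $|T|\le\ex^{\kappa^*}$.
\end{lemma}

When $S$ is scaled down, the capacity grows at the rate $\frac12\tr M$ on the logarithmic scale, with $M$ computed in the coordinates that whiten $S$. We choose the shape of $S$ by minimizing the capacity plus a trace penalty. The optimality conditions turn $e^\top\overline Me$ into a multiple of the Euclidean error, so Proposition~\ref{prop:trace} applies at every noise level. Integrating over the noise level gives the following theorem.

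\begin{theorem}\label{thm:cover}
Suppose that some mechanism on $V^m$ has information budget $\kappa\ge1$ and error at most $D$, where $D>0$. Then
\[
\Gamma\big(m,\ 2^{26}L^4\kappa\big)\le2^{27}L^4D .
\]
\end{theorem}

\section{Results}
\label{sec:results}

The results of this section are proved in Appendix~\ref{app:results}.

\subsection{zCDP for every population size}

\begin{theorem}\label{thm:main}
Let $V\subset\RR^d$ be finite, let $n\ge1$ and $\rho\ge1$, and put $L=L_n$.
\begin{enumerate}
\item[(a)] Every $\rho$-zCDP mechanism $\cM$ on $V^n$ satisfies
\[
\err(\cM)\ge\frac{\cE(n,\,CL^4\rho)}{CL^4}.
\]
\item[(b)] Some $4L\rho$-zCDP discrete Gaussian mechanism on $V^n$ has error at most $16L^2\,\cE(n,\rho)$.
\end{enumerate}
In particular, for every $\rho$-zCDP mechanism $\cM$ there is a $CL^5\rho$-zCDP discrete Gaussian mechanism with error at most $CL^6\err(\cM)$.
\end{theorem}

The mechanism in (b) is assembled from known parts. It follows the chaining mechanism of \citep{bbns}, and at each scale it uses the ellipsoid and projection steps of \citep{ntz}. The coarsest centers are counted with discrete Gaussian noise of very small variance. The main content of the theorem is part (a), which says that no other design does much better.

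\subsection{Large populations and \texorpdfstring{$(\varepsilon,\delta)$}{(epsilon, delta)}-DP}

Once $n\ge d$, one covering is enough, and the loss no longer depends on $n$.

\begin{theorem}\label{thm:large}
Let $V\subset\RR^d$ be finite, let $n\ge d$ and $\rho\ge1$, and put $L=L_d$.
\begin{enumerate}
\item[(a)] Suppose that $\cM$ is $\rho$-zCDP, or that it is $(\rho,\delta)$-DP with $\delta\le\min\{1/2,\rho/\log N\}$. Then $\err(\cM)\ge\cE_\infty(CL^8\rho)$.
\item[(b)] Some $10\rho$-zCDP discrete Gaussian mechanism with affine post-processing has error at most $\cE_\infty(\rho)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:approx}
Let $n\ge d$, $\varepsilon\ge1$ and $\ex^{-\varepsilon}\le\delta\le\min\{1/2,\varepsilon/\log N\}$. For every $(\varepsilon,\delta)$-DP mechanism there is a $(CL_d^8\varepsilon,\delta)$-DP discrete Gaussian mechanism with affine post-processing whose error is no larger.
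\end{corollary}

\section{Gap between the Formula and the Optimum}
\label{sec:gap}

The covering formula cannot be exact up to constants, even for a plain collection of tables. Let a record consist of $k$ attributes with $q$ values each, and let the workload be the $k$ one-way tables. Thus $d=kq$, and $V$ consists of the concatenations of $k$ standard basis vectors of $\RR^q$.

\begin{proposition}\label{prop:gap}
For this workload with $q\ge256$, we have $\Gamma(\infty,\frac k4\log q)\ge d/(4\log q)$. On the other hand, for every $n$, some $2k\log(24\log q)$-zCDP mechanism has error at most $d/(8\log q)$.
\end{proposition}

The proof is in Appendix~\ref{app:gap}. Taking any $k\le q$ shows that the factor $CL^8$ in Theorem~\ref{thm:large}(a) cannot be replaced by $o(\log d/\log\log d)$. The choice $k=q$ shows that this remains so at budgets above $\sqrt d$. The reason is that one record has entropy $k\log q$, whereas the tables do not say which cells were occupied by the same person. The better mechanism in this example is itself a discrete Gaussian mechanism, so the example limits the formula only.

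\section{Discussion}
\label{sec:disc}

At budgets $\rho\ge1$, and up to polylogarithmic factors in budget and error, the minimum noise for linear queries is a covering quantity. Within those factors, the architecture used in the 2020 Census is enough for every workload, provided that the measured queries and the post-processing are well chosen.

The results have several limitations. The constants and logarithmic powers are large, so the theorems give no useful numerical bound for the 2020 release. We do not give an efficient algorithm for finding the coverings. Budgets below one are not treated, and $(\varepsilon,\delta)$-DP is treated only for $n\ge d$. Finally, we do not know whether discrete Gaussian mechanisms can match every zCDP mechanism with only a constant factor in the budget. Proposition~\ref{prop:gap} suggests that such a result would have to assign several centers to each record.

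{\small
\begin{thebibliography}{99}
\bibitem{abowd} J.~M. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. \emph{Harvard Data Science Review}, 2022.
\bibitem{ball} K.~Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geometric and Functional Analysis}, 2:137--172, 1992.
\bibitem{bdkt} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, and K.~Talwar. Unconditional differentially private mechanisms for linear queries. In \emph{STOC}, 2012.
\bibitem{bbns} J.~B{\l}asiok, M.~Bun, A.~Nikolov, and T.~Steinke. Towards instance-optimal private query release. In \emph{SODA}, 2019. arXiv:1811.03763.
\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{cks} C.~L. Canonne, G.~Kamath, and T.~Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020. arXiv:2004.00010.
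\bibitem{cy} P.~Cuff and L.~Yu. Differential privacy as a mutual information constraint. In \emph{CCS}, 2016.
\bibitem{enu} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020. arXiv:1911.08339.
\bibitem{gv} Q.~Geng and P.~Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.
\bibitem{ht} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{hier} Improved consistent release of hierarchical counts. arXiv:2612.28307, 2026.
\bibitem{mcg} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.
\bibitem{nikolov} A.~Nikolov. An improved private mechanism for small databases. In \emph{ICALP}, 2015. arXiv:1505.00244.
\bibitem{ntz} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: The sparse and approximate cases. In \emph{STOC}, 2013. arXiv:1212.0297.
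\bibitem{nt} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In \emph{ITCS}, 2024. arXiv:2301.13850.
\bibitem{pv} D.~P. Palomar and S.~Verd\'u. Gradient of mutual information in linear vector Gaussian channels. \emph{IEEE Transactions on Information Theory}, 52(1):141--154, 2006.
\bibitem{pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}, Chapter 2. Cambridge University Press, 1989.
\bibitem{ssw24} B.~Su, W.~J. Su, and C.~Wang. The 2020 United States Decennial Census is more private than you (might) think. arXiv:2410.09296, 2024.
\bibitem{ssw26} B.~Su, W.~Su, and C.~Wang. A sieve-accelerated quadrature method for exact privacy accounting in the 2020 U.S. Decennial Census. arXiv:2606.29835, 2026.
\bibitem{wei} Y.~Wei, A.~Bienstock, and A.~Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
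\end{thebibliography}
}

\appendix

\section{Proof of Section \ref{sec:form}}
\label{app:form}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
(a) Write $O=\cM(X)$. By the chain rule and independence,
\[
I(X;O)=\sum_iI(X_i;O\mid X_{<i})\le\sum_iI(X_i;O\mid X_{-i})\le h\kappa .
\]

(b) Fix all records but one. Let $Q_v$ be the output law when that record is $v$, and fix $v_0\in V$. The mutual information is at most $\max_v\mathrm{KL}(Q_v\|Q_{v_0})\le\rho$.

For the error, take neighbors whose answers are at distance $\sqrt\Delta$, and test between them by choosing the answer nearer to the output. By Markov's inequality, both error probabilities $a_1,a_2$ are at most $4\err(\cM)/\Delta$. The Bretagnolle--Huber inequality gives $a_1+a_2\ge\frac12\ex^{-\rho}$, and the claim follows.

(c) Split $Q_v$ into the measure $\min\{Q_v,\ex^\varepsilon Q_{v_0}\}$ and a remainder, which has mass at most $\delta$. Let $J\in\{0,1\}$ indicate that the output comes from the remainder. Since $\delta\le1/2$, the normalized first part has density at most $2\ex^\varepsilon$ with respect to $Q_{v_0}$. Hence
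\[
I(X_i;O)\le I(X_i;J)+I(X_i;O\mid J)\le\log2+(\varepsilon+\log2)+\delta\log N\le4\varepsilon .
\]
For the test in (b), privacy gives $a_1+\ex^\varepsilon a_2\ge1-\delta\ge\frac12$. Therefore $8\ex^\varepsilon\err(\cM)/\Delta\ge\frac12$.
\end{proof}

\section{Proof of Section \ref{sec:method}}
\label{app:method}

\subsection{Useful facts}

\begin{lemma}\label{lem:corr}
If $g\sim\cN(0,\mathrm{Id})$ and $U$ is square integrable, then $|\EE\ip Ug|\le\|U\|_2\sqrt{2I(g;U)}$.
\end{lemma}
\begin{proof}
A distribution with mean $\mu$ has Kullback--Leibler divergence at least $\|\mu\|^2/2$ from $\cN(0,\mathrm{Id})$. Therefore $\|\EE[g\mid U]\|_2^2\le2I(g;U)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[\citep{ball}]\label{lem:markov}
Let $(g_j)$ be a stationary reversible Markov chain, and let $\phi$ be a square-integrable function with values in $\RR^d$. Then $\EE\|\phi(g_j)-\phi(g_0)\|^2\le j\,\EE\|\phi(g_1)-\phi(g_0)\|^2$.
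\end{lemma}
\begin{proof}
The transition operator is self-adjoint with spectrum in $[-1,1]$, and $1-\lambda^j\le j(1-\lambda)$ on that interval. Apply the spectral theorem to each coordinate of $\phi$.
\end{proof}

\begin{lemma}\label{lem:grad}
The function $\Capa$ is differentiable on $\{S\succ0\}$. Let $\nu$ attain $\Capa(S)$, and let $M$ be the matrix of Step~1 for the whitened record $S^{-1/2}\xi$ with $\xi\sim\nu$. Then
\[
\nabla\Capa(S)=-\tfrac12S^{-1/2}MS^{-1/2}.
\]
\end{lemma}
\begin{proof}
For fixed $\nu$, the gradient in $S$ of $I(\xi;\xi+S^{1/2}G)$ is
\[
-\tfrac12S^{-1}\,\EE\Cov(\xi\mid\xi+S^{1/2}G)\,S^{-1}
\]
by \citep{pv}. This is the displayed matrix, and it is jointly continuous in $(\nu,S)$. Differential entropy is strictly concave in the density, and convolution with a Gaussian is injective. Hence the mutual information is strictly concave in $\nu$, and its maximizer on the simplex is unique. Danskin's theorem gives the claim.
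\end{proof}

\subsection{Proof of Lemma \ref{lem:signs}}
By Bernstein's inequality, a real polynomial $\pi$ of degree at most $L$ satisfies $|\pi'(0)|\le2L\max_{|\theta|\le1/2}|\pi(\theta)|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2L$, with $\int\pi\,d\mu=\pi'(0)$ for all such $\pi$. Draw $\theta$ from the subprobability measure $|\mu|/(2L)$, and let $\eta$ be the sign of $\mu$ at $\theta$. With the remaining probability, put $(\theta,\eta)=(0,1)$. \qed

\subsection{Proof of Proposition \ref{prop:coupling}}

\noindent\textbf{Construction.}
Let the pairs $(\theta_j,\eta_j)$ be distributed as in Lemma~\ref{lem:signs}. Let $\xi_j\sim\nu$, and let $g_0,h_1,\dots,h_\ell$ be standard Gaussian vectors. Take all of these objects to be independent. For $j=1,\dots,\ell$, put
\[
G_j=\theta_jg_{j-1}+\sqrt{1-\theta_j^2}\,h_j,\qquad G_j^\perp=\sqrt{1-\theta_j^2}\,g_{j-1}-\theta_jh_j .
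\]
Apply the exchange to $(\xi_j,G_j)$ to obtain $(\xi'_j,G'_j)$. Write $\zeta_j=\xi_j'-\xi_j$, and set
\[
g_j=\theta_jG_j'+\sqrt{1-\theta_j^2}\,G_j^\perp=g_{j-1}-\theta_j\zeta_j .
\]

\medskip\noindent\textbf{Part (a).}
The $\xi_j$ are i.i.d.\ by construction. Condition on $\omega$. We show by induction that $g_j,\xi_1',\dots,\xi_j'$ are independent, with $g_j$ standard Gaussian and each $\xi'_i\sim\nu$.

Assume this for $j-1$. Then $G_j$, $G_j^\perp$ and $\xi_j$ are independent of one another and of $\xi'_1,\dots,\xi'_{j-1}$, and the first two are standard Gaussian. The exchange uses only $(\xi_j,G_j)$ and fresh randomness, and it preserves the law of this pair. So the same independence holds for $G_j'$, $G_j^\perp$ and $\xi_j'$. This proves the claim for $j$.

We also have $g_{j-1}=\theta_jG_j+\sqrt{1-\theta_j^2}\,G_j^\perp$, and the pair $(G_j,G_j')$ is exchangeable and independent of $G_j^\perp$. Thus $(g_{j-1},g_j)$ is exchangeable. Without the conditioning on $\omega$, the sequence $(g_j)$ is therefore a stationary reversible Markov chain.

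\medskip\noindent\textbf{Part (b).}
The seed is independent of $g_0$, so we may condition on it. Reveal $\xi_1,\xi_1',\xi_2,\xi_2',\dots$ in this order. Each $\xi_j$ is independent of $g_0$ and of everything revealed before, and so contributes nothing to the chain rule. Let $\mathcal H$ denote what is revealed before $\xi_j'$. Since $\xi_j'$ depends on $(g_0,\mathcal H)$ only through $Y_j=\xi_j+G_j$, its contribution is
\[
I(g_0;\xi_j'\mid\mathcal H)\le I(g_0,\mathcal H;\xi_j')\le I(Y_j;\xi_j')=K .
\]

\medskip\noindent\textbf{Part (c): the conditional mean.}
In the notation of Step~1, let $f(g)=\EE[\zeta\mid G=g]$. Expand $f=\sum_{k\ge0}f_k$ into Hermite components of degree $k$. By \eqref{eq:exchange}, $f_0=0$ and $f_1(g)=Mg$. Since $f(G)=\EE\big[\EE[\xi\mid Y]-\xi\bigm| G\big]$, Jensen's inequality gives
\[
\sum_k\|Pf_k(G)\|_2^2=\|Pf(G)\|_2^2\le\tr(PM)=t .
\]
Let $\mathcal F_j$ be generated by $g_0$ and the first $j$ steps. By Mehler's formula,
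\[
\EE[\zeta_j\mid\mathcal F_{j-1},\theta_j,\eta_j]=\sum_k\theta_j^kf_k(g_{j-1}).
\]
Lemma~\ref{lem:signs} now gives
\begin{equation}\label{eq:drift}
\EE[\eta_jP\zeta_j\mid\mathcal F_{j-1}]=\frac{PMg_{j-1}}{2L}+R(g_{j-1}),\qquad R=\sum_{k>L}\EE[\eta\theta^k]\,Pf_k .
\end{equation}
We have $2^L\ge64m$ and $L\le16\sqrt m$, so $2^L\ge4L\sqrt m$. Since $|\theta|\le\frac12$ and $\ell\le m$, orthogonality yields
\begin{equation}\label{eq:rem}
\|R(g_{j-1})\|_2\le2^{-L-1}\sqrt t\le\frac{1}{8L}\sqrt{\frac t\ell}.
\end{equation}

\medskip\noindent\textbf{Part (c): the correlation.}
By \eqref{eq:exchange}, $\EE[(g_1-g_0)(g_1-g_0)^\top]=2\EE[\theta^2]M\preceq M/2$. Lemma~\ref{lem:markov} therefore gives, for $j\le\ell$,
\[
\EE\|P(g_j-g_0)\|^2\le\frac{\ell t}2,\qquad
\EE\|(PM)^{1/2}(g_j-g_0)\|^2\le\frac\ell2\tr(PM^2)\le t .
\]
Both $g_j$ and $g_0$ are standard Gaussian, so the second bound implies
\[
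\EE\ip{PMg_j}{g_0}=t-\tfrac12\EE\|(PM)^{1/2}(g_j-g_0)\|^2\ge t/2 .
\]
The function $R$ has no Hermite component of degree one, so $\EE\ip{R(g_j)}{g_j}=0$. The first bound and \eqref{eq:rem} then give
\[
|\EE\ip{R(g_j)}{g_0}|=|\EE\ip{R(g_j)}{P(g_0-g_j)}|\le t/(8L).
\]
By \eqref{eq:drift}, each step contributes at least $t/(4L)-t/(8L)$ to $\EE\ip W{g_0}$. Summing over the $\ell$ steps proves the first claim.

\medskip\noindent\textbf{Part (c): the second moment.}
Write $W$ as a martingale plus the sum of the conditional means \eqref{eq:drift}. Each martingale increment has second moment at most $\EE\|P\zeta_j\|^2=2t$. Also $\|PMg_j\|_2^2=\tr(PM^2)\le2t/\ell$. Using \eqref{eq:rem} and $L\ge6$, we obtain
\[
\|W\|_2\le\sqrt{2\ell t}+\ell\Big(\frac{\sqrt2}{2L}+\frac1{8L}\Big)\sqrt{\frac t\ell}\le2\sqrt{\ell t}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:trace}}

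\noindent\textbf{Choice of a spectral band.}
The spectrum of $\overline M$ lies in $[1/m,1]$. This interval is covered by the intervals $[1/\ell,2/\ell)$, where $\ell$ is $m$ or a power of two not exceeding $m$. There are at most $L$ of them. Hence there are an integer $\ell\le m$ and a spectral projection $P$ of $M$ with
\[
P\preceq\ell\,\overline M,\qquad PM\preceq(2/\ell)P,\qquad t:=\tr(PM)\ge(\tr M)/L .
\]
Take the coupling of Proposition~\ref{prop:coupling} for these $\ell$ and $P$.

\medskip\noindent\textbf{Four datasets.}
Fix $v_0\in V$. For each sign $a\in\{+,-\}$, let $X^{a}\in V^m$ contain $\xi_j$ in every position $j\le\ell$ where $\eta_j$ has sign $a$, and $v_0$ in all other positions. Define $X'^{a}$ in the same way from the $\xi_j'$. Run $\cM$ on these four datasets with independent randomness, and put
\[
\widehat W=P\big(\cM(X'^{+})-\cM(X^{+})-\cM(X'^{-})+\cM(X^{-})\big).
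\]
With the true answers in place of the outputs, this expression equals $W$. The error $e$ of each run satisfies $\EE\|Pe\|^2\le\ell\,\EE[e^\top\overline Me]\le\ell\beta$. Therefore
\[
\|\widehat W-W\|_2\le4\sqrt{\ell\beta},\qquad\|\widehat W\|_2\le2\sqrt{\ell t}+4\sqrt{\ell\beta}.
\]

\medskip\noindent\textbf{Two information bounds.}
Given $\omega$, each of the four datasets has independent records, and together they have at most $2\ell$ nonconstant records. The datasets depend on one another. However, the four runs form a product channel, so the information between all four datasets and all four outputs is at most the sum of the four separate informations. By Proposition~\ref{prop:info}(a), data processing, and the independence of $g_0$ and $\omega$,
\[
I(g_0;\widehat W)\le I(g_0;\widehat W\mid\omega)\le2\ell\kappa .
\]
Next, $\widehat W-W$ is a function of $\omega$, the records and independent randomness. Proposition~\ref{prop:coupling}(b) gives $I(g_0;\widehat W-W)\le\ell K$.

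\medskip\noindent\textbf{Conclusion.}
Apply Lemma~\ref{lem:corr} to $\widehat W$ and to $\widehat W-W$. By Proposition~\ref{prop:coupling}(c),
\[
\frac{\ell t}{8L}\le\EE\ip W{g_0}\le\big(2\sqrt{\ell t}+4\sqrt{\ell\beta}\big)\sqrt{4\ell\kappa}+4\sqrt{\ell\beta}\sqrt{2\ell K}.
\]
That is,
\[
t\le32L\sqrt{t\kappa}+64L\sqrt{\beta\kappa}+32L\sqrt{2\beta K}.
\]
Since $32L\sqrt{t\kappa}\le t/2+512L^2\kappa$, it follows that $t\le2^{10}\big(L^2\kappa+L\sqrt{\beta(\kappa+K)}\big)$. Finally, $\tr M\le Lt$. \qed

\subsection{Proof of Lemma \ref{lem:fano}}
After a linear change of coordinates, we may assume that $S=\mathrm{Id}$. Put $\kappa_0=2\Capa(S)+2$, so that $16\kappa_0\le\kappa^*$. Let $T$ be a maximal subset of $V$ whose pairwise squared distances exceed $16\kappa_0$. Then $V\subset T+\sqrt{\kappa^*}\,\BB$.

Suppose that $|T|\ge h:=\lceil\ex^{\kappa_0}\rceil$, and let $\xi$ be uniform on $h$ points of $T$. Given $\xi$, any other fixed point of $T$ is nearer to $\xi+G$ than $\xi$ is with probability at most $\ex^{-2\kappa_0}$. Nearest-point decoding thus fails with probability at most $h\ex^{-2\kappa_0}\le2\ex^{-2}<\frac12$. Fano's inequality gives $\Capa(S)\ge\kappa_0/2-\log2>\Capa(S)$, a contradiction. Hence $|T|<\ex^{\kappa_0}\le\ex^{\kappa^*}$. \qed

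\subsection{Proof of Theorem \ref{thm:cover}}

For $u\in[\log(\kappa/m),\log\kappa]$, put $\tau^2=D\ex^{-u}/m$ and
\[
F(u)=\min_{A\succeq0}\Big\{\Capa\big(\tau^2(\mathrm{Id}+A)\big)+\frac{\tr A}{2m}\Big\}.
\]
Since $0\le\Capa\le\log N$, we may restrict $A$ to the compact set where $\tr A\le2m\log N$. So the minimum is attained and $F$ is continuous. Let $\overline F=\kappa+\max_uF(u)$.

\medskip\noindent\textbf{Initial value.}
At the left endpoint, $\tau^2=D/\kappa$. Run the mechanism with one random record $\xi$ and all other records fixed. Subtracting the fixed records gives an estimate $\hat\xi$ with $I(\xi;\hat\xi)\le\kappa$ and $\EE\|\hat\xi-\xi\|^2\le D$. For an independent standard Gaussian vector $G$,
\[
I(\xi;\xi+\tau G)\le I(\xi;\hat\xi)+I(\xi;\xi+\tau G\mid\hat\xi)\le\kappa+\frac{D}{2\tau^2}=\frac{3\kappa}2 .
\]
Here the conditional information is bounded by the mean divergence of $\cN(\xi,\tau^2\mathrm{Id})$ from $\cN(\hat\xi,\tau^2\mathrm{Id})$. Taking $A=0$ gives $F(\log(\kappa/m))\le3\kappa/2$.

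\medskip\noindent\textbf{Optimality conditions.}
Fix $u$ and a minimizer $A$. Put $S=\tau^2(\mathrm{Id}+A)$, and let $M$ be as in Lemma~\ref{lem:grad}. Twice the gradient of the objective at $A$ is
\[
\Lambda=\frac{\mathrm{Id}}m-(\mathrm{Id}+A)^{-1/2}M(\mathrm{Id}+A)^{-1/2}.
\]
First-order optimality on the positive semidefinite cone gives $\Lambda\succeq0$ and $\Lambda A=A\Lambda=0$. Hence $(\mathrm{Id}+A)^{1/2}\Lambda(\mathrm{Id}+A)^{1/2}=\Lambda$, and so
\[
M=(\mathrm{Id}+A)/m-\Lambda .
\]
Thus $M$ equals $(\mathrm{Id}+A)/m$ on the range of $A$, and $M\preceq\mathrm{Id}/m$ on the kernel of $A$. It follows that
\[
\overline M=(\mathrm{Id}+A)/m=S/(m\tau^2).
\]
Now transform the records and the mechanism's output by $S^{-1/2}$. The information budget is unchanged. An error $e$ becomes $\tilde e=S^{-1/2}e$, and $\tilde e^\top\overline M\tilde e=\|e\|^2/(m\tau^2)$. Proposition~\ref{prop:trace} therefore applies to the set $S^{-1/2}V$, with $\beta=D/(m\tau^2)=\ex^u$ and $K=\Capa(S)\le F(u)$. It gives
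\begin{equation}\label{eq:trM}
\tr M\le2^{10}\Big(L^3\kappa+L^2\ex^{u/2}\,\overline F^{1/2}\Big).
\end{equation}

\medskip\noindent\textbf{Integration.}
Increasing $u$ by $h$ while keeping $A$ fixed replaces $S$ by $\ex^{-h}S$. By Lemma~\ref{lem:grad},
\[
F(u+h)\le F(u)+\tfrac h2\tr M+o(h)\qquad\text{as }h\downarrow0 .
\]
So the upper right Dini derivative of the continuous function $F$ is everywhere at most half the right side of \eqref{eq:trM}. The interval has length $\log m\le L$, and the integral of $\ex^{u/2}$ over it is at most $2\sqrt\kappa$. Hence
\[
\overline F\le\tfrac52\kappa+2^9L^4\kappa+2^{10}L^2\big(\kappa\overline F\big)^{1/2}\le2^{10}L^4\kappa+\tfrac12\overline F+2^{19}L^4\kappa ,
\]
which gives $\overline F\le2^{21}L^4\kappa$.

\medskip\noindent\textbf{The covering.}
Take $u=\log\kappa$, so that $\tau^2=D/(m\kappa)$, and let $A$ and $S$ be as above. Then $\Capa(S)+1\le\overline F$ and $\tr A\le2m\overline F$. Lemma~\ref{lem:fano} applies with $\kappa^*=2^{26}L^4\kappa$. It gives $T\subset V$ with $|T|\le\ex^{\kappa^*}$ and
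\[
V\subset T+\sqrt{\kappa^*}\,S^{1/2}\BB\subset T+\sqrt{\kappa^*}\,(\tau^2A)^{1/2}\BB+\sqrt{\kappa^*}\,\tau\BB .
\]
The second inclusion follows by comparing support functions. Consequently,
\[
\Gamma(m,\kappa^*)\le\tau^2\tr A+m\kappa^*\tau^2\le(2\overline F+\kappa^*)D/\kappa\le2^{27}L^4D .
\]
This completes the proof. \qed

\section{Proof of Section \ref{sec:results}}
\label{app:results}

\subsection{Two discrete Gaussian measurements}
Let $\rho\ge1$. Both upper bounds use the following measurements.

\paragraph{Counting centers.}
Let $c:V\to T$, where $T\subset V$ and $|T|\le\ex^\rho$. For each $v\in T$, release the count $\#\{i:c(x_i)=v\}$ plus $\cN_\ZZ(0,1/(8\rho))$ noise, and call the result $\tilde n_v$. A replacement changes at most two counts, each by one, so this is $8\rho$-zCDP. Fix $v_0\in V$. The vector $nv_0+\sum_{v\in T}\tilde n_v(v-v_0)$ is an unbiased estimate of $\sum_ic(x_i)$. By \eqref{eq:smallvar}, its mean squared error is at most
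\[
\ex^\rho\cdot3\ex^{-4\rho}\Delta\le\ex^{-\rho}\Delta/2 .
\]

\paragraph{Measuring a bounded vector.}
Let $\phi:V\to\BB$, and let $Q$ be a large integer. Round each coordinate of $\phi$ toward zero to a multiple of $1/Q$, obtaining $\tilde\phi:V\to\BB$. Release the integer vector $\sum_iQ\tilde\phi(x_i)$ with independent $\cN_\ZZ(0,Q^2/\rho)$ noise in each coordinate. This is $2\rho$-zCDP. After division by $Q$, we hold $\sum_i\tilde\phi(x_i)+Z$, where
\begin{equation}\label{eq:noise}
\EE Z=0,\qquad\Cov Z\preceq\mathrm{Id}/\rho,\qquad\EE\ex^{\ip Zy}\le\ex^{\|y\|^2/(2\rho)}\quad\text{for all }y\in\RR^d .
\end{equation}
Rounding changes the sum by at most $n\sqrt d/Q$ in norm, which can be made as small as we wish.

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Part (a).}
Let $D=\err(\cM)$, which we may assume to be finite. By Proposition~\ref{prop:info}(b), $\ex^{-\rho}\Delta\le16D$, and in particular $D>0$.

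Fix a power of two $p\le n$, and put $m=\lfloor n/p\rfloor$. Define a mechanism on $V^m$ as follows. Repeat each record $p$ times, pad the dataset to size $n$ with a fixed record, run $\cM$, subtract the padding, and divide by $p$. This mechanism is $p^2\rho$-zCDP and has error at most $D/p^2$. Since $n/p\le2m$ and $L_m\le L$, Theorem~\ref{thm:cover} gives
\[
p^2\,\Gamma\big(n/p,\ 2^{26}L^4p^2\rho\big)\le2p^2\,\Gamma\big(m,\ 2^{26}L^4p^2\rho\big)\le2^{28}L^4D .
\]
Therefore $\cE(n,2^{26}L^4\rho)\le2^{29}L^4D$.

\medskip\noindent\textbf{Part (b).}
Put $E=\cE(n,\rho)>0$ and $H=\lfloor\log_2n\rfloor$. For $0\le j\le H$, choose a covering $(T_j,\Sigma_j,r_j)$ that is feasible for $\Gamma(n/2^j,4^j\rho)$ and has cost at most $2E/4^j$. Then
\[
|T_j|\le\ex^{4^j\rho},\qquad4^j\tr\Sigma_j\le2E,\qquad n2^jr_j^2\le2E .
\]
For each $j$, fix one decomposition of every point of $V$ according to the $j$th covering. Given $v\in V$, put $c_{H+1}=v$. For $j=H,\dots,0$, decompose the point $c_{j+1}\in V$ as
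\[
c_{j+1}=c_j+2^j\sqrt\rho\,\Sigma_j^{1/2}\phi_j+r_j\psi_j,\qquad c_j\in T_j,\quad\phi_j,\psi_j\in\BB .
\]
All of these are functions of $v$, and
\[
v=c_0(v)+\sum_{j=0}^H2^j\sqrt\rho\,\Sigma_j^{1/2}\phi_j(v)+\sum_{j=0}^Hr_j\psi_j(v).
\]
We estimate the sum of each term over the dataset separately. The bounds below exclude the rounding errors.
\begin{enumerate}
\item Count the centers $c_0$. The mean squared error is at most $E/2$.
\item For each $j\le H$, measure $\phi_j$ and multiply the result by $2^j\sqrt\rho\,\Sigma_j^{1/2}$. By \eqref{eq:noise}, the mean squared error is at most $4^j\tr\Sigma_j\le2E$.
\item For each $j<H$, measure $\psi_j$. This function depends on $v$ only through $c_{j+1}$, so its rounded version takes values in a set $\Psi\subset\BB$ with $|\Psi|\le\ex^{4^{j+1}\rho}$. Let $y=\sum_i\tilde\psi_j(x_i)$, and let $\hat y$ be the Euclidean projection of $y+Z$ onto $n\operatorname{conv}\Psi$. This convex set contains $y$, so
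\[
\|\hat y-y\|^2\le\ip Z{\hat y-y}\le n\max_{\psi\in\Psi}\ip Z\psi-\ip Zy .
\]
By \eqref{eq:noise}, the right side has expectation at most $n\sqrt{2\log|\Psi|/\rho}\le\sqrt8\,n2^j$. The estimate $r_j\hat y$ therefore has mean squared error at most $6E$.
\item Estimate $\sum_ir_H\psi_H(x_i)$ by zero. Since $n<2^{H+1}$, the squared error is at most $n^2r_H^2\le4E$.
\end{enumerate}
The total budget is $8\rho+2(H+1)\rho+2H\rho\le4L\rho$. By the triangle inequality, the root mean squared error of the sum of the estimates is at most
\[
\Big(\tfrac1{\sqrt2}+\sqrt2\,(H+1)+\sqrt6\,H+2\Big)\sqrt E\le(4H+5)\sqrt E ,
\]
plus the rounding errors. Since $4L\ge4H+24$, it is at most $4L\sqrt E$ when $Q$ is large enough. \qed

\subsection{Proof of Theorem \ref{thm:large} and Corollary \ref{cor:approx}}

\noindent\textbf{Part (a).}
Let $D=\err(\cM)$, again assumed finite. By Proposition~\ref{prop:info}, $\cM$ has information budget $4\rho$, and $\ex^{-\rho}\Delta\le16D$. Fix all but $d$ records and apply Theorem~\ref{thm:cover} with $m=d$. This gives $\Gamma(d,\kappa^*)\le2^{27}L^4D$ for $\kappa^*=2^{28}L^4\rho$. Comparing support functions,
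\[
\sqrt{\kappa^*}\,\Sigma^{1/2}\BB+r\BB\subset\sqrt{\kappa^*}\,\big(2\Sigma+2r^2\mathrm{Id}/\kappa^*\big)^{1/2}\BB .
\]
Since $\kappa^*\ge1$, it follows that $\Gamma(\infty,\kappa^*)\le2\Gamma(d,\kappa^*)\le2^{28}L^4D$. By \eqref{eq:scaling}, $\Gamma(\infty,\rho')\le D/2$ for $\rho'=2^{57}L^8\rho$. Also $\ex^{-\rho'}\Delta\le16\ex^{\rho-\rho'}D\le D/2$. Hence $\cE_\infty(\rho')\le D$.

\medskip\noindent\textbf{Part (b).}
Choose a covering with $r=0$ and $\tr\Sigma\le\Gamma(\infty,\rho)+\ex^{-\rho}\Delta/4$. Write $v=c(v)+\sqrt\rho\,\Sigma^{1/2}\phi(v)$ with $\phi(v)\in\BB$. Count the centers and measure $\phi$, for a total budget of $10\rho$. The resulting estimate is affine in the noisy answers. Its two noise terms are independent and centered. Its error is thus at most $\ex^{-\rho}\Delta/2+\tr\Sigma$ plus the squared rounding bias, and this total is at most $\cE_\infty(\rho)$ for large $Q$.

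\medskip\noindent\textbf{The corollary.}
Apply part (a) with $\rho=\varepsilon$, and part (b) with $\rho'=2^{57}L^8\varepsilon$. The resulting mechanism is $10\rho'$-zCDP. Since $\log(1/\delta)\le\varepsilon\le10\rho'$, it is $(30\rho',\delta)$-DP. \qed

\section{Proof of Proposition \ref{prop:gap}}
\label{app:gap}

Put $\kappa=\frac k4\log q$, and suppose that $V\subset T+\sqrt\kappa\,\Sigma^{1/2}\BB$ with $T\subset V$ and $|T|\le\ex^\kappa$. Let $X$ be uniform on $V$, and let $c(X)$ be its center. The probability that $X$ agrees with some point of $T$ in at least $k/2$ attributes is at most
\[
\ex^\kappa2^kq^{-k/2}=2^kq^{-k/4}\le\tfrac12 .
\]
The inner product $\ip X{X-c(X)}$ counts the attributes in which $X$ and $c(X)$ differ, and $\ip{\EE X}{X-c(X)}=0$. Since $\Cov X\preceq\mathrm{Id}/q$, we obtain
\[
\frac k4\le\EE\ip{X-\EE X}{X-c(X)}\le\sqrt\kappa\,\big\|\Sigma^{1/2}(X-\EE X)\big\|_2\le\sqrt{\frac{\kappa\tr\Sigma}q}.
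\]
Thus $\tr\Sigma\ge qk^2/(16\kappa)=d/(4\log q)$.

For the second claim, put $b=\log(24\log q)\ge2$, and add independent $\cN_\ZZ(0,1/(2b))$ noise to all $d$ cells. A replacement changes at most $2k$ cells, each by one, so this mechanism is $2kb$-zCDP. By \eqref{eq:smallvar}, its error is at most $3d\ex^{-b}=d/(8\log q)$. \qed

\end{document}
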